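\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{[}{]}{,}{a}{}{;}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{\Alph{condition}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}
\newcommand{\hf}{\widehat f}
\newcommand{\barf}{\bar f}
\newcommand{\bt}{\bar t}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{\bf Range Penalties Remove the Restricted Eigenvalue Condition in Very Sparse Additive Regression with Bounded Design Densities}
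\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fast rates for convex estimators of sparse additive models are normally proved under a restricted eigenvalue condition on all $p$ covariates. We show that a tapered form of the LASSO Isotone (LISO) penalty can make this unnecessary. We assume Gaussian errors, and that the $s$ relevant covariates, together with any one irrelevant covariate, have a density on the unit cube lying between known positive bounds. The dependence among irrelevant covariates is otherwise arbitrary. For bounded monotone components of unknown direction, with $s\le c\log n$ and $\log p\le n^{1/5}$, a single LASSO fit then has in-sample squared error $O_P(sn^{-2/3})$. One adaptive step recovers the relevant covariates and their directions, if no component is too small. For fixed $s$ and $\log p=o(n)$, a related penalty attains the minimax rate for Sobolev or bounded variation components that need not be monotone. Under the same design assumption, the group LASSO can be inconsistent for the components at every value of its tuning parameter. Once $s\ge16\log n$, there are designs on which no method can find the relevant covariates.
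\end{abstract}

\section{Introduction}

When a response is recorded together with a great many covariates, we usually know least about those that do not matter. They may duplicate one another, or be noisy readings of the quantity we want to predict. We would like a method whose success does not depend on how they are related among themselves.

Suppose we observe $n$ independent pairs $(X_i,Y_i)$, with $X_i=(X_i^{(1)},\ldots,X_i^{(p)})\in[0,1]^p$, from the sparse additive model
\begin{equation}\label{model}
Y_i=f(X_i)+\eps_i,\qquad f(x)=c_0+\sum_{k\in S}f_k(x^{(k)}),
\end{equation}
where $S$ is an unknown set of $s$ covariates. With monotone $f_k$, this is the additive isotonic model of \citet{bac}. For fixed $p$, \citet{my} showed that least squares estimates each component as well as if the others were known. As is usual since \citet{stone}, their assumptions include a joint density bounded above and below. \citet{fgl} use such a bound for growing $p$, without sparsity.

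For $p>n$, \citet{fm} proposed the LISO, which penalises the total variation of each component. For a monotone function, this is its range. They left open what governs the success of the method, whether it obeys oracle inequalities like those of the LASSO, and whether its reweighted forms could take the place of the group LASSO.

Most theory for sparse additive models concerns the group LASSO, which penalises the $L_2$ norm of each component, usually together with a roughness penalty \citep{spam,meier,ky,rwy,flam,tz}. The fast rates in this literature require independent covariates, or a version of the restricted eigenvalue or compatibility condition \citep{brt,bvdg}. Such a condition says that irrelevant covariates, however many act together, cannot imitate the relevant ones at a comparable cost in penalty. In linear regression it can be relaxed for some special designs \citep{dhl,kkmr}, but there is evidence that efficient methods cannot do without it in general \citep{zwj}. Conditions on $2s$ covariates at a time are enough for the method of \citet{wahl}, but that method searches over all subsets of size $s$.

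In this paper, we show that the LISO penalty has an advantage over the $L_2$ norm here. The range of an additive function over a rectangle is exactly the sum of the ranges of its components. So the penalty on the true function equals the change in the regression function between two opposite corners of the space of relevant covariates. Now suppose that the distributions of an irrelevant covariate at those two corners overlap. A function of that covariate then changes, on average, by strictly less than its range. Any use of irrelevant covariates is therefore wasteful, and this can be checked one covariate at a time.

To turn this into a rate, we taper the penalty near the ends of each covariate, so that the corners become regions of positive probability. We then need only the classical bounded density assumption, and only in dimension $s+1$. The price is a sample size exponential in $s$, which we show that no method can avoid if it is to identify the components. To our knowledge, these are the first optimal rates for sparse additive models, from one convex programme of size independent of $s$, that place no further restriction on the joint law of the irrelevant covariates.

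Several ingredients are borrowed. The argument is a dual certificate, in the sense of \citet{fuchs} and \citet{bo}, and the contraction of ranges under overlapping conditional distributions is due to \citet{dob}. Square root weights on steps appear in \citet{alaya}, and their relation to the $L_2$ norm of a monotone function in \citet{kt}. What is new is that the certificate always exists.

Section~\ref{sec:def} defines the estimator, and Section~\ref{sec:oracle} gives its oracle inequalities. Section~\ref{sec:ext} treats variable selection and components that are not monotone. Section~\ref{sec:comp} contains the two negative results. All theorems are proved in the appendix.

\section{The Tapered LISO Optimisation}\label{sec:def}

Throughout, the $X_i$ are independent with common law $P$, and the $\eps_i$ are independent $N(0,\sigma^2)$ variables, independent of the covariates, with $\sigma>0$. We take $n\ge3$ and $s\ge1$, set $f_k=0$ for $k\notin S$, and write $L=\log(np)$. Except in Section~\ref{sec:general}, each $f_k$, $k\in S$, is monotone, with range at most $V$ and unknown direction $d_k\in\{-1,1\}$.

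We write $\ip ab=n^{-1}\sum_ia_ib_i$, with norm $\norm\cdot_n$, and identify functions with their values at the observations. For a function $g$ on $[0,1]$, $\norm g$ is the $L_2[0,1]$ norm of $g-\int g$.

Divide $[0,1]$ into $M\ge2$ equal bins, closed on the left, and let $\G$ be the space of functions constant on each bin. Let $\barf_k\in\G$ be formed from the bin averages of $f_k$, and let $\barf=c_0+\sum_k\barf_k$. For a knot $t\in\{1/M,\ldots,(M-1)/M\}$, let $\nabla g(t)$ be the jump of $g\in\G$ at $t$, and put $\bt=\min(t,1-t)$. Given weights $w$, define
\[
\Delta_w(g)=\sum_tw(t)\,|\nabla g(t)|.
\]

\begin{definition}
The LISO with weights $w$ is any minimiser $\hf=\widehat c+\sum_k\hf_k$, over $c\in\R$ and $g_1,\ldots,g_p\in\G$, of
\begin{equation}\label{liso}
\frac12\Big\Vert Y-c-\sum_{k=1}^pg_k(X^{(k)})\Big\Vert_n^2+\lambda\sum_{k=1}^p\Delta_w(g_k).
\end{equation}
We call it \emph{untapered} if $w\equiv1$, and \emph{tapered} at $h\in(0,1/2]$ if
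\[
w(t)=\min\big\{1,\sqrt{\bt/h}\,\big\}.
\]
\end{definition}

This is an ordinary LASSO with $p(M-1)$ columns. The untapered form is the estimator of \citet{fm} for unknown directions, with knots restricted to a grid. Tapering lowers the price of the steps that affect few observations, and leaves the others alone. If some directions are known, they may be imposed as constraints without affecting Section~\ref{sec:oracle}.

Our main assumption on the design is the following. Here $\kappa\ge2$, and $X^{(S)}$ is the vector of relevant covariates.

\begin{condition}\label{condA}
The density of $X^{(S)}$ on $[0,1]^s$ takes values in $[1/\kappa,\kappa]$. For each $j\notin S$, so does the conditional density of $X^{(j)}$ given $X^{(S)}$.
\end{condition}

This never involves two irrelevant covariates at once. They may be identical, for instance, and an average of many of them may reproduce $f$ to any accuracy. Whenever we use Condition~\ref{condA}, we take $M\ge4\kappa$ and let $h$ be a multiple of $1/M$ with
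\begin{equation}\label{hchoice}
1/(4\kappa)\le h\le1/(2\kappa).
\end{equation}

\section{Oracle Inequalities}\label{sec:oracle}

\subsection{The tapered LISO}

\begin{theorem}\label{main}
Assume Condition~\ref{condA}. There are constants $C,K\ge3$, depending only on $\kappa$, with the following property. Suppose that
\[
n\ge K^sML\log n,\qquad\lambda\ge C\sigma(\log n)^2\sqrt{L/n},
\]
and let $r>0$ be any number with
\begin{equation}\label{rdef}
r^2\ge s\Big(\frac{\sigma^2V}n\Big)^{2/3}+K^s\lambda^2\log n+\frac{s^2V^2}M.
\end{equation}
Then, with probability at least $1-C/n$, every tapered LISO solution satisfies
\begin{gather}
\norm{\hf-f}_n^2\le Cr^2,\label{insample}\\
\sum_{k=1}^p\norm{\hf_k-f_k}^2+\int(\hf-f)^2\,dP\le Cr^4/\lambda^2.\label{outsample}
\end{gather}
\end{theorem}

The three terms in \eqref{rdef} are the costs of estimating $s$ monotone functions, of finding them, and of using a grid. The factor $K^s$ multiplies only the second, which can be of nearly parametric order. So the first term can dominate even when $s$ grows.

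\begin{corollary}\label{rate}
Assume Condition~\ref{condA}, and fix $\kappa$, $\sigma$ and $V$. Let $\log p\le n^{1/5}$ and $M=\lceil n^{3/4}\rceil$.
\begin{enumerate}
\item[(a)] If $s\le\log n/(30\log K)$, and $\lambda$ is the smallest value allowed in Theorem~\ref{main}, then $\norm{\hf-f}_n^2=O_P(sn^{-2/3})$.
\item[(b)] If $s$ is fixed and $\lambda=n^{-1/3}(\log n)^{-1/2}$, then $\norm{\hf-f}_n^2=O_P(n^{-2/3})$, and the left side of \eqref{outsample} is $O_P(n^{-2/3}\log n)$.
\end{enumerate}
\end{corollary}

This follows by substitution, using $K^s\le n^{1/30}$ in (a).

\begin{remark}
The rate in (a) is $s$ times the minimax rate of univariate isotonic regression \citep[see][]{zhang}. Nothing is lost, beyond a constant, through not knowing $S$, the directions or the other components. The tuning depends on $\kappa$ and $\sigma$, but not on $s$ or $V$.
\end{remark}

\subsection{The untapered LISO}

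Without tapering, the error depends on how much the components vary near the ends of their domains. In return, we can allow unbounded joint densities. We keep only the following consequence of Condition~\ref{condA}.

\begin{condition}\label{condB}
Each covariate has a marginal density with values in $[1/\kappa,\kappa]$. For all $c\in\R$ and $g_k\in L_2[0,1]$ with $\int g_k=0$,
\begin{equation}\label{riesz}
\frac1\kappa\Big(c^2+\sum_{k\in S}\norm{g_k}^2\Big)\le\E\Big(c+\sum_{k\in S}g_k(X^{(k)})\Big)^2\le\kappa\Big(c^2+\sum_{k\in S}\norm{g_k}^2\Big).
\end{equation}
\end{condition}

Let $h\le1/2$ be any positive multiple of $1/M$. Let $E^+$ be the event that every relevant covariate lies within $h$ of the end at which its component is largest, and $E^-$ the same event for the opposite ends. Put $\pi=\min\{P(E^+),P(E^-)\}$. Let $D_h$ be the sum, over $k\in S$, of the variations of $f_k$ on $[0,h]$ and on $[1-h,1]$.

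\begin{theorem}\label{plain}
Assume Condition~\ref{condB}, that $\pi\ge1/M$ and $s\le\log n$, and that for some $\delta\in(0,1]$,
\begin{equation}\label{overlap}
\big|P(X^{(j)}\ge t\mid E^+)-P(X^{(j)}\ge t\mid E^-)\big|\le1-\delta\qquad\text{for all $j\notin S$ and all $t$.}
\end{equation}
There is $C=C(\kappa,\delta)$ such that, if $n\pi\ge CsML$ and $\lambda\ge C\sigma(\log n)^2\sqrt{L/n}$, then with probability at least $1-C/n$ every untapered LISO solution satisfies
\[
\norm{\hf-f}_n^2\le C\Big\{s\Big(\frac{\sigma^2V}n\Big)^{2/3}+\frac{\lambda^2}\pi+\lambda D_h+\frac{s^2V^2}M\Big\}.
\]
\end{theorem}

\begin{remark}
Consider a Gaussian copula, $X^{(k)}=\Phi(Z_k)$, where $Z\sim N(0,\Sigma)$ has unit variances. Suppose that $\Sigma_{SS}$ is fixed and nonsingular, and that $\mathrm{Var}(Z_j\mid Z_S)\ge\nu>0$ for $j\notin S$. The full matrix $\Sigma$ may be singular. Condition~\ref{condB} holds with $\kappa$ determined by the extreme eigenvalues of $\Sigma_{SS}$ \citep{gz}. Given either $E^+$ or $E^-$, Markov's inequality shows that $\E(Z_j\mid Z_S)^2\le2/\pi$ with probability at least $1/2$. So $Z_j$ takes each sign with conditional probability at least
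\[
\delta=\tfrac12\Phi\big(-\sqrt{2/(\pi\nu)}\,\big),
\]
and \eqref{overlap} follows. Hence, for fixed components that are constant near both ends, the untapered LISO has in-sample squared error $O_P(n^{-2/3})$ on every such design, with $p$ and $M$ as in Corollary~\ref{rate} and the smallest allowed $\lambda$. This agrees with the simulations of \citet{fm}, in which components that flatten at the extremes favoured the LISO.
\end{remark}

\section{Extensions and variations}\label{sec:ext}

\subsection{Adaptive LISO and sign discovery}

Theorem~\ref{main} makes the spurious fits small, but not zero. They can be removed by the second step proposed by \citet{fm}, after \citet{zou}. Split each tapered fit $\hf_k$ into an increasing part $\hf_k^+$ and a decreasing part $\hf_k^-$, by collecting its upward and downward jumps. On the same data, minimise
\begin{equation}\label{adaptive}
\frac12\Big\Vert Y-c-\sum_{k=1}^p(g_k^++g_k^-)(X^{(k)})\Big\Vert_n^2+\mu\sum_{k=1}^p\bigg\{\frac{\Delta_w(g_k^+)}{\Delta_w(\hf_k^+)}+\frac{\Delta_w(g_k^-)}{\Delta_w(\hf_k^-)}\bigg\}
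\end{equation}
over $c$, increasing $g_k^+\in\G$ and decreasing $g_k^-\in\G$. A part with zero denominator is omitted. Write $\widetilde f_k$ for the sum of the two fitted parts.

\begin{theorem}\label{select}
In the setting of Theorem~\ref{main}, there are $C_1,C_2$, depending only on $\kappa$, such that the following holds. Suppose that
\[
\mu=C_1r^3/\lambda,\qquad\min_{k\in S}\norm{f_k}\ge C_2r^2\log n/\lambda.
\]
Then, with probability at least $1-C/n$, every minimiser of \eqref{adaptive} has $\widetilde f_k$ constant for $k\notin S$, and nonconstant and monotone in the direction $d_k$ for $k\in S$. Moreover, $\sum_k\norm{\widetilde f_k-f_k}^2\le Cr^2$.
\end{theorem}

\begin{remark}
Fix $\kappa$, $\sigma$, $s$ and nonconstant components, and let $\log p\le n^{1-\epsilon}$ for some $\epsilon\in(0,1)$. The choices $M=\lceil n^{\epsilon/2}\rceil$, $\lambda=n^{-\epsilon/4}$ and $r=\lambda\log n$ meet all the requirements for large $n$. So two convex fits recover $S$ and the directions with probability tending to one. Neither an irrepresentable condition nor a restricted eigenvalue condition is needed.
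\end{remark}

\subsection{Components that are not monotone}\label{sec:general}

Monotonicity tells us where a component is largest, but additivity of ranges does not depend on it. For a general function, we use the \emph{averaged range}
\[
T_h(g)=\max_{|U|=h}\frac1h\int_Ug-\min_{|U|=h}\frac1h\int_Ug,
\]
where $U$ runs over subsets of $[0,1]$ of measure $h$. This is a seminorm, built from two conditional values at risk \citep{ru}. For monotone $g\in\G$, it equals $\Delta_w(g)$ with the linear taper $w(t)=\min(1,\bt/h)$.

Let $J$ be a seminorm on $\G$ that vanishes on constants. Assume, for some $\alpha>1/2$ and $A>0$, that
\begin{equation}\label{entropy}
\log N\Big(\eta,\Big\{g\in\G:\int g=0,\ J(g)\le1\Big\},\norm\cdot\Big)\le A\eta^{-1/\alpha}\qquad\text{for all }\eta>0,
\end{equation}
where $N$ denotes a covering number. Put $\omega=n^{-\alpha/(2\alpha+1)}+\sqrt{L/n}$, and let $\hf$ now minimise
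\begin{equation}\label{general}
\frac12\Big\Vert Y-c-\sum_{k=1}^pg_k(X^{(k)})\Big\Vert_n^2+\lambda_0\sum_{k=1}^p\big\{\norm{g_k}+\omega J(g_k)\big\}+\lambda\sum_{k=1}^pT_h(g_k)
\end{equation}
over $c$ and $g_k\in\G$. With $\lambda=0$, this is the doubly penalised estimator of \citet{tz}, on a grid and with the $L_2[0,1]$ norm in place of the empirical norm.

\begin{theorem}\label{smooth}
Assume Condition~\ref{condA} and \eqref{entropy}, and let the $f_k$ be any bounded functions. There are $C,C_1,K$, depending only on $\kappa,\alpha,A$, such that the following holds. If $n\ge K^sML$, $\lambda_0\ge C\sigma\omega$ and $\lambda=C_1\sqrt s\,\lambda_0$, then with probability at least $1-C/n$ every minimiser of \eqref{general} satisfies
\[
\norm{\hf-f}_n^2+\frac{\lambda_0}{\sqrt s}\sum_{k=1}^p\norm{\hf_k-\barf_k}\le C\norm{f-\barf}_n^2+K^s\lambda_0^2+C\lambda_0\omega\sum_{k\in S}J(\barf_k).
\]
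\end{theorem}

\begin{remark}
Total variation satisfies \eqref{entropy} with $\alpha=1$. For Sobolev smoothness of integer order $\alpha\ge1$, let $J(g)$ be the least $W^{\alpha-1,2}$ norm of the derivative of a function with bin averages $g$. In both cases $A$ does not depend on $M$, and $\norm{f-\barf}_n^2=O_P(1/M)$ for a fixed number of components in a fixed ball. Fix $s$ and $\sigma$, let $\log p=o(n)$, and take $\lambda_0=C\sigma\omega$ and $M$ as large as allowed. Then
\[
\norm{\hf-f}_n^2+\Big(\sum_{k=1}^p\norm{\hf_k-f_k}\Big)^2=O_P\Big(n^{-2\alpha/(2\alpha+1)}+\frac{\log p}n\Big).
\]
This is the minimax rate, even for independent covariates \citep{rwy}.
\end{remark}

\section{Comparisons and limits}\label{sec:comp}

\subsection{The group LASSO}

One might suspect that Condition~\ref{condA} makes the problem easy for any penalty. The following example shows otherwise.

Let $X^{(1)},X^{(2)}$ be independent and uniform, and let $f_1(x)=f_2(x)=\mathrm{sign}(x-1/2)$ and $c_0=0$. Then $F=f(X)$ takes the values $-2,0,2$. Let $g_0$ take these same values on $[0,1/4)$, $[1/4,3/4)$ and $[3/4,1]$ respectively. Given $X^{(1)},X^{(2)}$, draw $m=p-2$ irrelevant covariates independently. Each is uniform on $\{g_0=F\}$ with probability $0.9$, and uniform on $[0,1]$ otherwise. All marginals are uniform, and Condition~\ref{condA} holds with $\kappa=10$, whatever the value of $m$.

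Let $M$ be a multiple of $4$, write $\Delta$ for total variation, and consider minimisers $\hf$, with components in $\G$, of
\begin{equation}\label{group}
\frac12\Big\Vert Y-c-\sum_{k=1}^pg_k(X^{(k)})\Big\Vert_n^2+\lambda_0\sum_{k=1}^p\big\{\norm{g_k}+\tau\Delta(g_k)\big\}.
\end{equation}
The case $\tau=0$ is the group LASSO.

\begin{theorem}\label{fails}
In this example, with $\sigma$ fixed, each of the following holds with probability tending to one.
\begin{enumerate}
\item[(a)] If $m\ge n^3$, then for all $\lambda_0>0$ and all $\tau\in[0,1/100]$, every minimiser has $\max_{k=1,2}\norm{\hf_k-f_k}\ge1/4$.
\item[(b)] Let $m=\lceil n^{1/3}\log n\rceil$, $M\log n=o(n)$ and $\tau=\omega=n^{-1/3}+\sqrt{L/n}$. There are absolute constants $C,c>0$ such that, for all $\lambda_0\ge C\sigma\omega$, every minimiser has $\norm{\hf-f}_n^2\ge cn^{-1/3}/\log n$.
\end{enumerate}
\end{theorem}

The tuning in (b) is the one used under a compatibility condition. By Theorem~\ref{smooth}, with $\lambda_0$ of order $\omega$ and $M$ of order $n^{3/4}$, adding the range penalty lowers the error on this design to $O_P(n^{-2/3})$.

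\subsection{The number of relevant covariates}

Our results need $s$ to be at most a multiple of $\log n$. For recovering the components, only the constant can be improved.

\begin{theorem}\label{limit}
Let $s\ge16\log n$ and $p\ge2s$. There are a design and two additive isotonic functions with $V=2$, on disjoint sets of $s$ covariates, such that Condition~\ref{condA} holds for each with $\kappa=2$, and the two laws of the sample are within $2/n$ in total variation. Under one of the two models, any estimator of $S$ is therefore wrong with probability at least $1/2-1/n$. Likewise, under one of them, any estimator of the components has $\sum_k\norm{\hf_k-f_k}^2\ge s/2$ with at least this probability.
\end{theorem}

\section{Discussion}

Under bounded densities in dimension $s+1$, and for $s$ up to a small multiple of $\log n$, the tapered LISO satisfies an oracle inequality, and its adaptive form selects the variables and directions whose effects are not too small. It can replace the group LASSO in this setting, and it succeeds on designs where the group LASSO fails.

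Some limitations should be noted. Condition~\ref{condA} neither implies nor follows from a restricted eigenvalue condition. It excludes correlated Gaussian copulas, for which we have only Theorem~\ref{plain}. The taper requires an upper bound on $\kappa$, and we have made no attempt to find practical constants. Theorem~\ref{fails} does not cover reweighted versions of the group LASSO. Finally, Theorem~\ref{limit} concerns components and not prediction. We do not know whether an efficient method can predict at the optimal rate under Condition~\ref{condA} when $s$ is much larger than $\log n$.

\appendix
\section{Appendix: Proofs of theorems}

Constants $C$ may change from line to line, and depend only on $\kappa$, and on $\delta,\alpha,A$ where these appear. A \emph{fit} $g$ is an intercept together with components $g_1,\ldots,g_p\in\G$. We also write $g$ for their sum. Let $\A_S$ be the space of such sums using only covariates in $S$, and let $P_n$ be the empirical measure.

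Put $\psi_t(x)=I_{\{x\ge t\}}$ for $t\ge1/2$, and $\psi_t(x)=-I_{\{x<t\}}$ for $t<1/2$. Then $\int\psi_t^2=\bt$, and each $g\in\G$ equals $\sum_t\nabla g(t)\psi_t$ plus a constant. Both of our weight functions satisfy $w(t)\ge\sqrt{\bt}$, so $\norm g\le\Delta_w(g)$.

The squared increment of $\sqrt{\bt}$ over the $i$-th bin from the nearer end is at most $1/(Mi)$. Summation by parts and the Cauchy--Schwarz inequality therefore give
\begin{equation}\label{parts}
\Big|\sum_t\sqrt{\bt}\,\nabla g(t)\Big|\le C\sqrt{\log M}\,\norm g,\qquad g\in\G.
\end{equation}
The same holds with the tapered weights, which are an $h^{-1/2}$-Lipschitz function of $\sqrt{\bt}$.

We use two inequalities for independent and identically distributed vectors $Z_i\in\R^d$ with $|Z_i|\le b$.
\begin{itemize}
\item If $\E ZZ^T=I$ and $0<\eta<1$, then $\norm{P_nZZ^T-I}_{\mathrm{op}}\le\eta$ with probability at least $1-2d\exp\{-n\eta^2/(3b^2)\}$ \citep[matrix Chernoff;][]{tropp}.
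\item With probability at least $1-2e^{-x}$, $|(P_n-P)Z|\le C\{(x\E|Z|^2/n)^{1/2}+bx/n\}$ \citep[vector Bernstein;][]{ps}.
\end{itemize}
For Dudley's entropy bound, Gaussian concentration and Maurey's covering bound, see \citet{versh}.

\subsection*{Proof of Theorem~\ref{main}}

Three lemmas show that a suitable function $u$ of the covariates yields an oracle inequality. We then construct $u$.

Let $\Omega$ be the event that every bin of every covariate contains between $n/(2\kappa M)$ and $2\kappa n/M$ observations, and that \eqref{riesz} holds on $\A_S$ with $P_n$ for $\E$ and $2\kappa$ for $\kappa$. The oscillations of $f_k$ over the bins sum to at most $V$, so on $\Omega$,
\begin{equation}\label{approx}
\norm{f-\barf}_n\le sV\sqrt{2\kappa/M}.
\end{equation}
The same bound holds in $L_2(P)$, and $\norm{f_k-\barf_k}^2\le V^2/M$.

\begin{lemma}\label{sample}
Assume Condition~\ref{condB}. Let $H\ge1$, and let $u=u(X)$ satisfy
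\begin{equation}\label{size}
\E u=0,\qquad\E u^2\le H,\qquad|u|\le\sqrt{HM}.
\end{equation}
If $n\ge CsHML$, then with probability at least $1-C/n$, $\Omega$ holds and there is $v\in\R^n$ with $\ip v1=0$ and $\norm v_n^2\le CH$, such that for all $g\in\G$,
\begin{align*}
\ip v{g(X^{(k)})}&=\E\,ug(X^{(k)}),&&k\in S,\\
\big|\ip v{g(X^{(j)})}-\E\,ug(X^{(j)})\big|&\le\gamma\norm g,&&j\notin S,
\end{align*}
where $\gamma=C\sqrt{sHML/n}$.
\end{lemma}

\begin{proof}
The bin counts follow from the scalar Chernoff bound. A basis of $\A_S$ that is orthonormal for Lebesgue measure has squares summing to $1+s(M-1)$ at every point. By \eqref{riesz}, a basis orthonormal in $L_2(P)$ has squares summing to at most $\kappa sM$. The matrix Chernoff bound with $\eta=1/2$ now gives the rest of $\Omega$.

For each $k$, let $Z\in\R^M$ have the entry $\sqrt M\,u$ in the position of the bin containing $X^{(k)}$, and zeros elsewhere. Then $|Z|\le M\sqrt H$ and $\E|Z|^2\le MH$. By the vector Bernstein inequality with $x=L$, with probability at least $1-2/n$,
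\[
\big|(P_n-P)\,ug(X^{(k)})\big|\le C\sqrt{HML/n}\,\Big(\int g^2\Big)^{1/2}\qquad\text{for all $k$ and $g\in\G$.}
\]
Since $0\le u^2\le HM$, we also have $P_nu^2\le2H$ with probability at least $1-e^{-n/(3M)}$.

On these events, the functional $g\mapsto(P-P_n)ug$ on $(\A_S,\norm\cdot_n)$ has norm at most $C\sqrt{sHML/n}$. Let $u'\in\A_S$ represent it, and take $v=u+u'$. Then $\ip vg=\E\,ug$ on $\A_S$, which includes the constants. For $j\notin S$ we may therefore assume $\int g=0$, and use $|\ip{u'}{g(X^{(j)})}|\le\norm{u'}_n\sqrt{2\kappa}\,\norm g$.
\end{proof}

Call a jump of $g_k$ \emph{correct} if $k\in S$ and its sign is $d_k$, and \emph{spurious} otherwise. Let $B(g)$ be the sum of $w(t)|\nabla g_k(t)|$ over all spurious jumps of the fit $g$. We can write
\begin{equation}\label{split}
g-\barf=c+\sum_{k\in S}(a_k-\barf_k)+b.
\end{equation}
Here $a_k$ has the correct jumps of $g_k$ and $\int(a_k-\barf_k)=0$, while $b$ is the sum of $\nabla g_k(t)\psi_t(X^{(k)})$ over spurious jumps. For $\beta\ge\varrho>0$, let
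\[
\mathcal K=\{g:\norm{g-\barf}_n\le\varrho,\ B(g)\le\beta\}.
\]
On $\Omega$, each $g\in\mathcal K$ has $\norm b_n\le\sqrt{2\kappa}\,\beta$, and hence
\begin{equation}\label{active}
c^2+\sum_{k\in S}\norm{a_k-\barf_k}^2\le C\beta^2.
\end{equation}

\begin{lemma}\label{noise}
Let $s\le\log n$ and $M\le n$. Conditionally on any design in $\Omega$, with probability at least $1-1/n$,
\[
\sup_{g\in\mathcal K}\ip\eps{g-\barf}\le C\sigma\Big\{\sqrt{s^{3/2}V\varrho/n}+\beta(\log n)^2\sqrt{L/n}\Big\}.
\]
\end{lemma}

\begin{proof}
Let $a_k'$ be $a_k$ Winsorised to the interval $[\min\barf_k,\max\barf_k]$. The difference $a_k-a_k'$ is monotone, and is at most $|a_k-\barf_k|$ in absolute value. By \eqref{parts} and \eqref{active},
\[
\sum_{k\in S}\sum_t\sqrt{\bt}\,|\nabla(a_k-a_k')(t)|\le C\sqrt{s\log M}\,\beta\le C\beta\log n.
\]
So, up to a constant, $g-\barf=\sum_{k\in S}(a_k'-\barf_k)+b'$. Here $b'$ lies in $C\beta\log n$ times the absolute convex hull of the vectors $\psi_t(X^{(k)})/\sqrt{\bt}$. There are at most $pM$ of these, each of norm at most $\sqrt{2\kappa}$.

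Monotone functions with values in an interval of length $V$ have $L_2$ entropy at most $CV/\eta$ at scale $\eta$ \citep[Theorem 2.7.5]{vw}. Cover each $a_k'$ within $\G$ at scale $\eta/(C\sqrt s)$, and apply the empirical form of \eqref{riesz} to the centred errors. Cover $b'$ by Maurey's bound. For $\eta\le\varrho$, the empirically centred vectors $g-\barf$, $g\in\mathcal K$, then have entropy at most
\[
Cs^{3/2}V/\eta+C\beta^2(\log n)^2L/\eta^2.
\]
Apply Dudley's bound over $\varrho/\sqrt n\le\eta\le\varrho$. The integral gives the two stated terms. The finer scales and the empirical mean add at most $C\sigma\varrho/\sqrt n$ to the expected supremum, and Gaussian concentration adds $\sigma\varrho\sqrt{2\log n/n}$. Both are absorbed, since $\varrho\le\beta$.
\end{proof}

\begin{lemma}\label{oracle}
Assume Condition~\ref{condB} and $s\le\log n$. Let $u$ satisfy \eqref{size} and, for some $\delta\in(0,1]$ and all knots $t$,
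\begin{align}
0\le d_k\E\,u\psi_t(X^{(k)})&\le w(t),&&k\in S,\label{cert1}\\
|\E\,u\psi_t(X^{(j)})|&\le(1-\delta)w(t),&&j\notin S.\label{cert2}
\end{align}
Put $D=\sum_k\Delta_w(\barf_k)-\E\,u\barf$. Suppose that $n\ge CsHML$, $\lambda\ge C\sigma(\log n)^2\sqrt{L/n}$ and
\[
\varrho^2\ge C\big\{s(\sigma^2V/n)^{2/3}+H\lambda^2+\lambda D+s^2V^2/M\big\},
\]
and let $\beta=\varrho^2/\lambda$. Then with probability at least $1-C/n$, every minimiser of \eqref{liso} lies in $\mathcal K$, and
\begin{equation}\label{small}
\sup_{g\in\mathcal K}\ip{Y-\barf}{g-\barf}\le\delta\varrho^2/4.
\end{equation}
\end{lemma}

\begin{proof}
Note that $D\ge0$ by \eqref{cert1}, and that $\varrho\ge\lambda$, so $\beta\ge\varrho$. Work on the events of Lemmas~\ref{sample} and \ref{noise}, with $C$ so large that $\gamma\le\delta/2$. Since $Y-\barf=\eps+(f-\barf)$, Lemma~\ref{noise} and \eqref{approx} give \eqref{small}.

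For any fit $g$, expand $\ip vg$ over the jumps of $g$. A correct jump contributes at most $w(t)|\nabla g_k(t)|$. A spurious jump contributes at most zero if $k\in S$. If $k\notin S$, it contributes at most $(1-\delta/2)w(t)|\nabla g_k(t)|$, because $\norm{\psi_t}\le w(t)$. Hence $\ip vg\le\sum_k\Delta_w(g_k)-\delta B(g)/2$. As $\ip v\barf=\E\,u\barf$, we obtain
\begin{equation}\label{key}
\sum_k\Delta_w(\barf_k)-\sum_k\Delta_w(g_k)\le D+C\sqrt H\,\norm{g-\barf}_n-\frac\delta2B(g).
\end{equation}

We finish with the usual convexity argument \citep[Chapter 6]{bvdg}. Suppose a minimiser lies outside $\mathcal K$. The segment joining it to $\barf$ contains a fit $g\in\mathcal K$ with $\norm{g-\barf}_n=\varrho$ or $B(g)=\beta$. By convexity, \eqref{liso} is no larger at $g$ than at $\barf$. Expanding the squares and using \eqref{small} and \eqref{key},
\[
\frac{\delta\varrho^2}2\le\frac12\norm{g-\barf}_n^2+\frac{\delta\lambda}2B(g)\le\frac{\delta\varrho^2}4+\lambda D+C\lambda\sqrt H\,\varrho.
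\]
This contradicts the choice of $\varrho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $q$ be the probability density on $[0,h]$ that is constant on bins, and whose distribution function $G$ equals $\sqrt{t/h}$ at the knots $t\le h$. On the $i$-th bin, $q\le\sqrt{M/(hi)}$ and $G\le\sqrt{i/(Mh)}$. Thus
\[
q\le\frac1{hG},\qquad q\le\sqrt{M/h},\qquad\int q^2\le\frac{1+\log M}h.
\]

We need a density on $[0,h]^s$ with marginals $q$. The product density would cost a factor $(\log M)^s$, so we stratify. Let $W$ be the set of $x$ for which $G(x_1),\ldots,G(x_s)$ fall in distinct intervals $((i-1)/s,i/s]$, and put
\[
Q(x)=\frac{s^s}{s!}\,I_{\{x\in W\}}\prod_{k=1}^sq(x_k).
\]
Under the product density, $W$ has probability $s!/s^s$, even conditionally on any one coordinate. So $Q$ is a probability density with all marginals equal to $q$.

On $W$, the coordinate in the $i$-th interval has $q\le s/\{h(i-1)\}$ for $i\ge2$. The product of these $s-1$ bounds is $h^{1-s}s^s/s!$, and $s^s/s!\le e^s$. Hence $Q(x)\le e^{2s}h^{1-s}\sum_kq(x_k)$, which gives
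\begin{equation}\label{Qsize}
\int Q^2\le se^{2s}h^{-s}(1+\log M),\qquad Q\le se^{2s}h^{-s}\sqrt M.
\end{equation}

Let $Q^-$ be $Q$ with the coordinates having $d_k=-1$ reflected about $1/2$, and let $Q^+$ be $Q^-$ with all coordinates reflected. These densities lie in the corners where $f$ is smallest and largest respectively. With $p_S$ the density of $X^{(S)}$, define
\begin{equation}\label{udef}
u=\frac{Q^+(X^{(S)})-Q^-(X^{(S)})}{p_S(X^{(S)})}.
\end{equation}
By \eqref{Qsize}, \eqref{hchoice} and $p_S\ge1/\kappa$, \eqref{size} holds with $H=K_0^s\log n$, for some $K_0=K_0(\kappa)$.

For $k\in S$, the quantity $d_k\E\,u\psi_t(X^{(k)})$ equals $G(t)$ for $t\le h$, $G(1-t)$ for $t\ge1-h$, and $1$ in between. This is exactly $w(t)$. So \eqref{cert1} holds, and $D=0$ whatever the monotone components are.

For $j\notin S$, we have
\begin{equation}\label{mix}
\E\,ug(X^{(j)})=\int g\,(m_j^+-m_j^-),
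\end{equation}
where $m_j^\pm$ is the average, under $Q^\pm$, of the conditional density of $X^{(j)}$ given $X^{(S)}$. Both are probability densities with values in $[1/\kappa,\kappa]$. They therefore share mass at least $1/\kappa$, and
\[
|\E\,u\psi_t(X^{(j)})|\le\min(1-1/\kappa,\ \kappa\bt\,).
\]
If $\bt\ge h$, then $w(t)=1$. If $\bt<h$, then $\kappa\bt\le\bt/(2h)\le w(t)/2$. Since $\kappa\ge2$, \eqref{cert2} holds with $\delta=1/\kappa$.

For $K$ large enough, Lemma~\ref{oracle} now applies with $\varrho=Cr$. With \eqref{approx}, it gives \eqref{insample}. For \eqref{outsample}, use \eqref{split} and \eqref{active}. The spurious parts of the components have norms summing to at most $\beta$, and $b$ has $L_2(P)$ norm at most $\sqrt\kappa\,\beta$. The errors due to the grid are at most $Cr\le C\beta$. So the left side of \eqref{outsample} is at most $C\beta^2\le Cr^4/\lambda^2$.
\end{proof}

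\subsection*{Proof of Theorem~\ref{plain}}

\begin{proof}
Take $u=I_{E^+}/P(E^+)-I_{E^-}/P(E^-)$. Since $M\pi\ge1$, \eqref{size} holds with $H=2/\pi$. For every $k$,
\[
\E\,u\psi_t(X^{(k)})=P(X^{(k)}\ge t\mid E^+)-P(X^{(k)}\ge t\mid E^-).
\]
So with $w\equiv1$, \eqref{cert1} follows from the definition of $E^\pm$, and \eqref{cert2} is \eqref{overlap}. Finally,
\[
D=\sum_{k\in S}\big\{\max\barf_k-\E(\barf_k\mid E^+)+\E(\barf_k\mid E^-)-\min\barf_k\big\}\le D_h.
\]
Apply Lemma~\ref{oracle} and \eqref{approx}.
\end{proof}

\subsection*{Proof of Theorem~\ref{select}}

\begin{proof}
Work on the event of the proof of Theorem~\ref{main}, with the same $\varrho$ and $\beta$. By a Gaussian union bound, we may also assume that $|\ip\eps{\psi_t(X^{(k)})}|\le\lambda w(t)$ for all $k$ and $t$. Put $\rho=\min_{k\in S}\norm{f_k}$.

In \eqref{adaptive}, every spurious part has denominator at most $\beta$. By \eqref{active}, for large $C_2$ every correct part has denominator
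\[
\Delta_w(a_k)\ge\norm{a_k}\ge\rho-C\beta\ge\rho/2.
\]

Let $g^\circ$ be any minimiser of \eqref{adaptive} among fits with only correct parts. We claim that $\norm{g^\circ-\barf}_n\le\varrho$. If not, take the fit $g$ between $\barf$ and $g^\circ$ at distance $\varrho$ from $\barf$. It lies in $\mathcal K$, and its objective is at most that of $\barf$. The penalty is linear on functions with a given direction. So by \eqref{small}, the tapered form of \eqref{parts}, and $\Omega$,
\[
\frac{\varrho^2}2\le\frac{\varrho^2}4+\frac{2\mu}\rho\,C\sqrt{s\log M}\,\varrho\le\Big(\frac14+\frac{CC_1}{C_2}\Big)\varrho^2.
\]
This is false when $C_2/C_1$ is large, which proves the claim. It follows that $\sum_{k\in S}\norm{g_k^\circ-f_k}^2\le Cr^2$. Since $\rho\ge C_2r$, no $g_k^\circ$ with $k\in S$ is constant.

For every $k$ and $t$,
\[
\big|\ip{Y-g^\circ}{\psi_t(X^{(k)})}\big|\le\big(\lambda+\sqrt{2\kappa}\,\norm{f-g^\circ}_n\big)w(t)\le Cr\,w(t)<\frac\mu\beta\,w(t),
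\]
if $C_1$ is large. We fix $C_1$ in this way first, and then $C_2$. The optimality conditions for all spurious jumps hold strictly at $g^\circ$, so $g^\circ$ minimises \eqref{adaptive}. All minimisers have the same residuals, so none has a spurious jump. Each is therefore a possible choice of $g^\circ$.
\end{proof}

\subsection*{Proof of Theorem~\ref{smooth}}

From now on we centre all components so that $\int g_k=0$, and write
\[
\Lambda(g)=\sum_k\{\norm{g_k}+\omega J(g_k)\}.
\]
The next bound is standard.

\begin{lemma}\label{noise2}
Assume \eqref{entropy}. Fix $k$, and condition on the values of the $k$-th covariate, with bin counts as in $\Omega$. Let $\xi_1,\ldots,\xi_n$ be conditionally independent, centred and sub-Gaussian with parameter $\varsigma$. With probability at least $1-C/(np)$, we have $|\ip\xi1|\le C\varsigma\omega$ and
\[
\big|\ip\xi{g(X^{(k)})}\big|\le C\varsigma\omega\{\norm g+\omega J(g)\}\qquad\text{for all centred }g\in\G.
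\]
\end{lemma}

\begin{proof}
The first claim is the sub-Gaussian tail bound. By the tail form of Dudley's bound, the supremum over $\{\norm g\le\omega,\ J(g)\le1\}$ is at most
\[
C\varsigma n^{-1/2}\big(\omega^{1-1/(2\alpha)}+\omega\sqrt L\big)\le C\varsigma\omega^2.
\]
Apply this to $\omega g/\{\norm g+\omega J(g)\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{smooth}]
For $k\in S$, let $U_k^+$ and $U_k^-$ be unions of $hM$ bins on which $\barf_k$ is largest and smallest respectively. Let $Q^\pm$ be uniform on $\prod_{k\in S}U_k^\pm$, and define $u$ by \eqref{udef}. Then \eqref{size} holds with $H=\kappa^2h^{-2s}$. For $k\in S$, we have $\E\,ug(X^{(k)})\le T_h(g)$, with equality at $g=\barf_k$.

For $j\notin S$, the functions $(m_j^\pm-1/\kappa)/(1-1/\kappa)$ are probability densities bounded by $\kappa+1\le1/h$. So \eqref{mix} gives
\[
\E\,ug(X^{(j)})\le(1-1/\kappa)T_h(g).
\]

Write $e=\hf-\barf$, with components $e_k$, and put
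\[
\theta_0=\sum_{k\in S}\norm{e_k},\qquad\theta_1=\sum_{j\notin S}T_h(e_j),\qquad\theta_2=\sum_{j\notin S}\norm{e_j}.
\]
Lemma~\ref{sample} gives, as for \eqref{key},
\begin{equation}\label{key2}
\sum_kT_h(\barf_k)-\sum_kT_h(\hf_k)\le C\sqrt H\,\norm e_n-\theta_1/\kappa+\gamma\theta_2.
\end{equation}

We next bound $\theta_0$. For centred $g$, we have $\int|g|\le2\int|g-\mathrm{median}(g)|=T_{1/2}(g)\le T_h(g)$. So for $a\in\A_S$ and $j\notin S$, Condition~\ref{condA} gives $|\E\,ag(X^{(j)})|\le\kappa T_h(g)\,\E|a|$. The density of $(X^{(S)},X^{(j)})$ lies in $[\kappa^{-2},\kappa^2]$. Applying the matrix Chernoff bound to each $\A_{S\cup\{j\}}$, we find that with probability at least $1-C/n$,
\[
\big|\ip a{g(X^{(j)})}\big|\le C\norm a_n\{T_h(g)+\gamma\norm g\}
\]
for all such $a$ and $j$, and all centred $g\in\G$. Take $a=e-\sum_{j\notin S}e_j$, so that $\norm a_n^2=\ip ae-\sum_{j\notin S}\ip a{e_j}$. On $\Omega$ we obtain
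\begin{equation}\label{theta0}
\theta_0\le\sqrt{2\kappa s}\,\norm a_n\le C'\sqrt s\,(\norm e_n+\theta_1+\gamma\theta_2).
\end{equation}

The intercept of $e$ is at most $\norm e_n+\sqrt{2\kappa}\,(\theta_0+\theta_2)$ in absolute value. So Lemma~\ref{noise2} and the choice of $\lambda_0$ give $\ip\eps e\le\lambda_0\norm e_n+\lambda_0\Lambda(e)/2$. By the triangle inequality,
\[
\tfrac12\Lambda(e)+\Lambda(\barf)-\Lambda(\hf)\le\tfrac32\theta_0-\tfrac12\theta_2+\tfrac32\omega\sum_{k\in S}J(\barf_k).
\]

Now compare \eqref{general} at $\hf$ and at $\barf$, and insert these bounds with \eqref{key2} and \eqref{theta0}. With $C_1=2\kappa C'$, the net coefficient of $\theta_1$ is negative. For large $K$, $\gamma\sqrt s$ is so small that the terms in $\gamma\theta_2$ total at most $\lambda_0\theta_2/4$. This leaves
\[
\frac12\norm e_n^2+\frac{\lambda_0}4\theta_2\le\big(\norm{f-\barf}_n+C\sqrt{sH}\,\lambda_0\big)\norm e_n+\frac32\lambda_0\omega\sum_{k\in S}J(\barf_k).
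\]
Using $xy\le x^2+y^2/4$, we bound $\norm e_n^2+\lambda_0\theta_2$ as required. Finally $\theta_1\le C\theta_2$, so \eqref{theta0} gives the same bound for $\lambda_0\theta_0/\sqrt s$.
\end{proof}

\subsection*{Proof of Theorem~\ref{fails}}

\begin{proof}
We have $\norm{f_k}=1$, $\Delta(f_k)=2$, $\norm{g_0}=\sqrt2$ and $\Delta(g_0)=4$. For $j\ge3$,
\[
\E\{g_0(X^{(j)})\mid X^{(S)}\}=0.9F,\qquad\E(F\mid X^{(j)})=0.9\,g_0(X^{(j)}),
\]
and the variance of $g_0(X^{(j)})$ given $X^{(S)}$ is at least $0.2$.

(a) Condition on the relevant covariates, and let $\Gamma$ be the $n\times m$ matrix with entries $g_0(X_i^{(j)})$, $j\ge3$. Then $\E\,\Gamma\Gamma^T/m\succeq0.2I$, and the expected squared Frobenius distance of $\Gamma\Gamma^T/m$ from its mean is at most $16n^2/m\to0$. The vector $y=(f(X_i))_i-\Gamma\mathbf 1/(0.9m)$ has $\E|y|^2\le Cn/m\to0$. With probability tending to one, the coefficients
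\[
\zeta=\mathbf 1/(0.9m)+\Gamma^T(\Gamma\Gamma^T)^{-1}y
\]
therefore satisfy $\Gamma\zeta=(f(X_i))_i$ and $\sum_j|\zeta_j|\le1/0.9+|y|/\sqrt{0.1}\le1.12$.

Suppose a minimiser has $\norm{\hf_k-f_k}<1/4$ for $k=1,2$. The cosine of the angle between $\hf_k$ and $f_k$ is then at least $\sqrt{15/16}>0.96$. Subtract $\eta f_k$ from $\hf_k$ for $k=1,2$, and add $\eta\zeta_jg_0$ to $\hf_j$ for $j\ge3$. The fitted values do not change. The right derivative of the penalty at $\eta=0$ is at most
\[
\lambda_0\big\{-1.92+4\tau+1.12(\sqrt2+4\tau)\big\}<0,
\]
which contradicts optimality.

(b) Here $\Lambda$ is formed with $J=\Delta$, and all stochastic bounds are uniform in $\lambda_0$. We may assume $\norm{\hf-f}_n\le1$. The intercept of $\hf$ is then at most $3+C\Lambda(\hf)$ in absolute value.

The fit $g^*=\sum_{j\ge3}g_0(X^{(j)})/(0.9m)$ has $\norm{g^*-f}_n^2=O_P(1/m)=o_P(\lambda_0)$ and $\Lambda(g^*)\to\sqrt2/0.9<1.58$. By Lemma~\ref{noise2} and the lower bound on $\lambda_0$,
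\[
\ip\eps{\hf-g^*}\le\lambda_0\{1+\Lambda(\hf)\}/100.
\]
Comparing \eqref{group} at $\hf$ and at $g^*$ gives $\Lambda(\hf)\le1.7$, with probability tending to one.

Now consider
\[
z=F-\frac{0.9}{0.19}\sum_{j\ge3}\{g_0(X^{(j)})-0.9F\}.
\]
We have $\E(z\mid X^{(k)})=f_k(X^{(k)})$ for $k=1,2$, and $\E(z\mid X^{(j)})=0$ for $j\ge3$. Given any one covariate, $z$ minus its conditional mean is sub-Gaussian with parameter $C\sqrt m$. This follows from Hoeffding's lemma after conditioning also on $X^{(S)}$. Lemma~\ref{noise2} therefore gives
\[
\ip z\hf\le\sum_{k=1,2}\ip{f_k}{\hf_k}+C\sqrt m\,\omega\{1+\Lambda(\hf)\}\le1.7+o_P(1).
\]
Here we used $\sqrt m\,\omega\to0$, and $\norm{\hf_k}_n=(1+o_P(1))\norm{\hf_k}$, which holds because $M\log n=o(n)$.

On the other hand, Chebyshev's inequality shows that $\ip zf\to\E F^2=2$ in probability, and that $\norm z_n^2\le Cm$ with probability tending to one. So $0.2\le\ip z{f-\hf}\le C\sqrt m\,\norm{\hf-f}_n$, as claimed.
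\end{proof}

\subsection*{Proof of Theorem~\ref{limit}}

\begin{proof}
Partition $\{-1,1\}^s$ into the slices $\{\sum_k\xi_k=l\}$ with $|l|\le s/2$, and one remaining cell. Draw $\xi$ uniformly, and then draw $\xi'$ uniformly from the cell containing $\xi$. The pair is exchangeable. Given $\xi$, each $\xi_k'$ equals $1$ with probability $(1+l/s)/2\in[1/4,3/4]$ on a slice, and with probability $1/2$ on the remaining cell.

Given $(\xi,\xi')$, draw the first $2s$ covariates independently, each uniform on the half of $[0,1]$ indicated by the corresponding sign. Let any other covariates be independent and uniform. Condition~\ref{condA} then holds with $\kappa=2$, both for $S=\{1,\ldots,s\}$ and for $S=\{s+1,\ldots,2s\}$.

In each case let every relevant component be $\mathrm{sign}(x-1/2)$. The two regression functions are $\sum_k\xi_k$ and $\sum_k\xi_k'$. They agree outside the remaining cell, which by Hoeffding's inequality has probability at most $2e^{-s/8}\le2/n^2$. So the two samples can be coupled to agree with probability at least $1-2/n$. The two sets of components are at squared distance $2s$, and the last two claims follow from the two point testing bound.
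\end{proof}

\end{document}
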